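# Shape Fitting under Deletions and Sums of Squares

Claude

*Autonomous unpublished manuscript*

We determine which additive shape-fitting costs can be maintained in one pass over a stream that inserts and deletes points of a multiset in $\{-\Delta,\dots,\Delta\}^d$. A shape is an affine map $U$, revealed after the stream, and its cost is the sum of $\psi(U(p))$ over the points $p$. The loss $\psi$ is positive, semialgebraic and tempered, meaning that moving its argument changes it by a factor at most polynomial in the distance moved.

If $\psi^2$ is within a constant factor of a sum of squares of polynomials, then a $(1+\epsilon)$-coreset can be maintained in polylogarithmic space in every fixed dimension, by storing moments. Otherwise there are a fixed dimension and an $a>0$ for which every randomized $\Delta^a$-approximation needs $\Delta^a$ bits, already on streams of polynomial length.

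The proof rests on a characterization for arbitrary positive cost matrices. Up to polynomial changes and logarithmic factors, the space needed is the least rank of a random matrix whose entries have the magnitudes of the costs. The lower bounds use repeated points, and they do not cover costs defined by a maximum.

Additional Key Words and Phrases: streaming, shape fitting, coreset, sum of squares, lower bound

## 1. INTRODUCTION

In shape fitting we ask how far a set of points is from a hyperplane, a flat, a pair of hyperplanes, or some other simple object. The standard tool is the *coreset*, a small weighted subset on which every candidate shape has nearly its true cost. In fixed dimension, small coresets are known for the width [Agarwal et al. 2004], for $\ell_p$ regression [Dasgupta et al. 2009], and for fitting several flats to grid points [Varadarajan and Xiao 2012]. Since coresets can be merged, they yield streaming algorithms when points are only inserted.

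Less is understood when points may also be deleted [Indyk 2004]. Clustering with point centers is possible in polylogarithmic space [Frahling and Sohler 2005]. For the width, [Andoni and Nguyen 2012] replaced the maximum distance by a sum of high powers of distances. That sum is a polynomial, so it can be read off the moments of the input, and moments are easy to update under deletions. [Chan 2016] used this polynomial method to maintain $\epsilon$-kernels. These results leave two general questions. Which costs can be maintained under deletions? Is there a cost for which some other method succeeds where moments fail?

We answer both questions for sums of a tempered semialgebraic loss $\psi$ of boundedly many affine functions of a point. Such a cost can be maintained in polylogarithmic space in every fixed dimension exactly when $\psi^2$ is comparable to a sum of squares. In that case moments suffice. In every other case polynomial space is necessary in some fixed dimension.

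For example, the sum of distances to one hyperplane is easy, and so is the sum of their cubes. The sum of their $3/2$-th powers is hard, as is the sum of distances to the nearer of two hyperplanes, although both have small coresets. The criterion even detects Hilbert's gap between nonnegative polynomials and sums of squares: we give a hard loss whose square is a polynomial.

Along the way we characterize the space complexity of every positive cost matrix. As a consequence, any algorithm that estimates costs within a factor $\alpha$ in $s$ bits can be turned into one that outputs a $(1+\epsilon)$-coreset. The new space is polynomial in $s$, $\alpha$, $1/\epsilon$ and the logarithms of the size parameters.

The closest lower bounds we know concern the diameter, in general metrics [Khanna et al. 2025] and in high-dimensional Euclidean space [Padaki et al. 2026]. They also pass through a rank condition, but one that prescribes a pattern of zeros. The characterizations of sketchable frequency functions [Braverman and Ostrovsky 2010] and norms [Andoni et al. 2015] concern a single function of the input, with no query arriving later. Sums of squares are known to govern semidefinite factorizations of matrices with prescribed entries [Lee et al. 2015; Kothari and Lin 2026]. In our setting the dimension is constant, and only the order of magnitude of each entry is prescribed.

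The results have four limits.

- They concern space, not running time.
- The lower bounds are for evaluating a given shape, a task that every coreset solves. They are not for computing only the optimal cost.
- The hard dimension is a constant that depends on the loss.
- The hard inputs are multisets, as the strict turnstile model allows. This is necessary: without repeated points, stable sketches [Indyk 2006] handle the exponent $3/2$.

We leave open the classification for inputs without repeated points, and for costs defined by a maximum, such as covering by two slabs.

### 1.1. Techniques

The moment sketch works because its cost matrix, indexed by shapes and points, has low rank. A randomized algorithm needs less. It is enough to have a random low-rank matrix whose entries have roughly the right *absolute values*. From such a matrix we can sample points in proportion to their cost after the stream has ended. This combines precision sampling [Andoni et al. 2011] with sensitivity sampling [Langberg and Schulman 2010]. Applying a query to a sampler afterwards, by linearity, appears in [Mahabadi et al. 2020].

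For the converse, we feed the algorithm many independent random blocks of insertions and condition on its states between blocks. This device comes from reductions of streaming algorithms to linear sketches [Hosseini et al. 2019; Jiang et al. 2026], which followed [Li et al. 2014]. We give a direct version suited to our problem. By the central limit theorem, the algorithm's uncertainty about the input is essentially Gaussian, and it is small in only $O(s)$ directions. These directions span the rows of the matrix we want.

The main step turns an arbitrary low-rank matrix into polynomials. Its columns may depend on the point in a very irregular way, for instance through hashing. However, the average of a bounded function over parallel flats of large constant dimension, in a random direction, is a smooth function of the offset. This is the Fourier argument for projections of [Kaufman 1968; Peres and Schlag 2000]. We use it twice: first to remove heavy tails, and then to obtain a smooth family of positive semidefinite matrices.

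Near a generic offset, such a family is close to one with a smooth square root. The Taylor polynomial of that square root supplies the squares. Expanding at a generic point is the idea behind the counterexamples to the Helton–Nie conjecture [Scheiderer 2018; Fawzi 2021]. We need a quantitative form whose losses are polynomial in the matrix size, however badly the matrices are conditioned.

### 1.2. Preliminaries

Let $\mathcal P$ be a set of points and $\mathcal Q$ a set of queries, each of size at most $N$, where $N\ge2$. A *cost matrix* is a map $g:\mathcal Q\times\mathcal P\to[1,G]$. A stream consists of at most $n$ insertions and deletions, and multiplicities never become negative. If $\mu_p$ is the final multiplicity of $p$, then
$$\mathrm{cost}(q)=\sum_p\mu_p\,g(q,p).$$
We count the bits kept between updates. Random bits, and tables that depend only on $g$, are free.

*Definition 1.1.* An *$\alpha$-oracle* reads the stream once and then receives a query $q$. For each fixed stream and query, it returns a number in $[\mathrm{cost}(q),\alpha\,\mathrm{cost}(q)]$ with probability at least $2/3$. An *$\epsilon$-coreset* is a weighted subset of the surviving points whose cost is $(1\pm\epsilon)\,\mathrm{cost}(q)$ for all $q$ simultaneously.

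*Definition 1.2.* The *magnitude rank* $\mathrm{mr}(g)$ is the least integer $r$ for which some random real matrix $M$ of rank at most $r$ satisfies, for all $q$ and $p$,
$$\mathbb E\,|M(q,p)|\le r\,g(q,p)\qquad\text{and}\qquad\Pr\big[\,|M(q,p)|\ge g(q,p)\,\big]\ge 9/10 .$$

This is a randomized, approximate relative of the phaseless rank of [Goucha and Gouveia 2021]. Clearly $\mathrm{mr}(g)\le N$. Only finitely many expectations are constrained, so $M$ may be taken to have finite support.

*Definition 1.3.* A loss $\psi:\mathbb R^m\to(0,\infty)$ is *tempered*, of integer order $k\ge1$, if for some constant $C$ and all $z,z'$,
$$\psi(z')\le C(1+|z-z'|)^k\,\psi(z).$$
Its *distortion* $\lambda(\rho)$ is the infimum of all $\lambda$ such that some sum of squares $Q$ of polynomials of degree at most $k$ satisfies $\psi^2\le Q\le\lambda^2\psi^2$ on the ball $|z|\le\rho$.

The *shape-fitting matrix* of $\psi$ has point set $\{-\Delta,\dots,\Delta\}^d$. Its queries are the maps $U(p)=Lp+u$, where $L\in[-1,1]^{m\times d}$, $u\in[-\Delta,\Delta]^m$, and all entries are multiples of $1/\Delta$. Its entries are $\psi(U(p))$. After scaling, it is a cost matrix with $G=(d\Delta)^{O(k)}$ and $N=\Delta^{O(md)}$.

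We use two classical facts. Both follow from Cramer's rule applied to a basis of maximum determinant.

- Every $r$-dimensional normed space has an *Auerbach basis*: $r$ unit vectors such that the coordinates of any vector are at most its norm in absolute value.
- Every finite family of vectors of rank $r$ contains a *spanner*: $r$ members of which every member is a combination with coefficients in $[-1,1]$.

The same argument shows that large distortion is witnessed by boundedly many points.

LEMMA 1.4. *Let $J=\binom{m+k}{k}$. For every $\rho\ge1$ there are points $z_0,\dots,z_J$ of norm at most $\rho$ such that every vector-valued polynomial $P$ of degree at most $k$ satisfies*
$$\frac{|P(z_0)|}{\psi(z_0)}\le\frac{4\sqrt J}{\lambda(\rho)}\sum_{j=1}^J\frac{|P(z_j)|}{\psi(z_j)} .$$

PROOF. Let $e_1,\dots,e_J$ be the monomials of degree at most $k$. Choose $z_1,\dots,z_J$ in the ball so that $|\det(e_i(z_j)/\psi(z_j))|$ is at least half its supremum. Cramer's rule gives polynomials $L_j$ of degree at most $k$, with $|L_j|\le2\psi$ on the ball, such that
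$$P(z)=\sum_jL_j(z)\,\frac{P(z_j)}{\psi(z_j)}$$
for every $P$. In particular $\sum_jL_j^2\le4J\psi^2$.

If also $\sum_jL_j^2\ge16J\psi^2/\lambda(\rho)^2$ throughout the ball, then a multiple of this sum would have distortion at most $\lambda(\rho)/2$. So the latter inequality fails at some $z_0$, and the claim follows. $\square$

## 2. THE CHARACTERIZATION

THEOREM 2.1 (MAIN). *Let $\psi$ be a tempered semialgebraic loss, and consider its shape-fitting matrix on multiset streams.*

*(a) Suppose that $\psi^2\le Q\le C\psi^2$ on $\mathbb R^m$ for some constant $C$ and some sum of squares of polynomials $Q$. Then, in every dimension $d$, a one-pass algorithm outputs an $\epsilon$-coreset with probability $2/3$. Its space and the size of the coreset are $\mathrm{poly}(d,1/\epsilon,\log n\Delta)$.*

*(b) Otherwise there are constants $d$ and $a,b>0$ such that, for all large $\Delta$, every $\Delta^a$-oracle in dimension $d$ for streams of length at most $\Delta^b$ uses at least $\Delta^a$ bits.*

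We derive this from the following statement about all cost matrices.

THEOREM 2.2. *There is an absolute constant $b_0$ such that the following holds for every cost matrix $g$.*

*(a) A one-pass algorithm outputs an $\epsilon$-coreset with probability $2/3$. Its space and the size of the coreset are $\mathrm{poly}(\mathrm{mr}(g),1/\epsilon,\log nNG)$.*

*(b) If $n\ge(\alpha NG)^{b_0}$ and $g$ has an $\alpha$-oracle with $s\ge1$ bits, then $\mathrm{mr}(g)=O(\alpha s^5\log^4N)$.*

Sections 2.1 and 2.2 prove Theorem 2.2. Sections 2.3 and 2.4 relate magnitude rank to distortion.

### 2.1. A coreset from a low-rank matrix

PROOF OF THEOREM 2.2(a). Put $r=\mathrm{mr}(g)$ and $\ell=\log(nNG/\epsilon)$. We may assume that the final multiset is nonempty.

Fix a draw of $M$ and weights $\omega_p$. Then $r$ counters, one for each row of a spanner of $M$, determine $\sum_p\omega_p\mu_pM(q,p)$ for every $q$. The sketch consists only of counters of this kind.

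*Rough estimates.* Let $Z(q)=\sum_p\mu_p|M(q,p)|$. By Markov's inequality, $Z(q)>20r\,\mathrm{cost}(q)$ with probability at most $1/20$. The points with $|M(q,p)|<g(q,p)$ carry at most a tenth of the cost in expectation. Hence $Z(q)<\mathrm{cost}(q)/2$ with probability at most $1/5$.

With $O(\ell)$ independent vectors of Cauchy weights, the median estimator of [Indyk 2006] gives every $Z(q)$ within a factor 2. Take a further median over $O(\ell)$ draws of $M$ and rescale. With high probability we obtain numbers $c_q$ such that
$$\mathrm{cost}(q)\le c_q\le160r\,\mathrm{cost}(q)\qquad\text{for all }q.$$
Condition on these numbers, and put $\theta_p=\min_qc_q/g(q,p)$. Note that $\theta_p\ge\mu_p$.

*Sampling.* Run $K=O(r\ell/\epsilon^2)$ independent rounds in parallel. In each round, draw independent uniform $t_p\in(0,1]$ and let $y_p=\mu_p/t_p$. We show below how to estimate every $y_p$ within $\epsilon\theta_p$. Whenever the estimate is at least $(1+\epsilon)\theta_p$, add weight $\theta_p/K$ to $p$.

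Thus $p$ is selected if $y_p\ge(1+2\epsilon)\theta_p$, and only if $y_p\ge\theta_p$. For each $q$, the cost of the output therefore lies between two sums of independent variables in $[0,c_q/K]$. Their means are $\mathrm{cost}(q)/(1+2\epsilon)$ and $\mathrm{cost}(q)$. By Chernoff's bound and a union bound, the output is an $O(\epsilon)$-coreset.

*Estimating $y_p$.* For a query $q$, put $u_{p'}=y_{p'}g(q,p')/c_q$ and $x_{p'}=\mu_{p'}g(q,p')/c_q$. The $x_{p'}$ sum to at most 1, and $\mathbb E\min(1,u_{p'})=x_{p'}(1+\ln(1/x_{p'}))$. So with high probability
$$\sum_{p'}\min(1,u_{p'})=O(\ell)$$
for all queries and rounds.

Draw a fresh $M$, and hash the points into $O(r\ell/\epsilon)$ buckets. For each bucket keep the counters that determine the sums of $y_{p'}M(q,p')$ over that bucket. To estimate $y_p$, take the query $q$ that attains $\theta_p$, and divide the sum for the bucket of $p$ by $M(q,p)$. With probability at least $3/4$, all of the following hold:

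- $|M(q,p)|\ge g(q,p)$;
- no other point with $u_{p'}>1$ lies in the bucket;
- the remaining points of the bucket contribute at most $\epsilon c_q$ in absolute value.

The last two follow from Markov's inequality. The error is then at most $\epsilon c_q/g(q,p)=\epsilon\theta_p$. A median of $O(\ell)$ repetitions succeeds for all points and rounds.

*Size.* The expected number of selections is at most $K\sum_ps_p$, where $s_p=\max_q\mu_pg(q,p)/\mathrm{cost}(q)$. Take an Auerbach basis, in the $\ell_1$ norm, of the span of the vectors $(\mu_pM(q,p))_p$. It gives numbers $s'_p\ge0$ with sum at most $r$ such that $\mu_p|M(q,p)|\le s'_pZ(q)$ for all $q$. Using the query that attains $s_p$, we get $s_p\le20r\,s_p'$ with probability at least $0.85$. Taking expectations yields $\sum_ps_p\le24r^2$.

Finally, with high probability all coefficients of the counters are at most $2^{O(\ell)}$. Rounding each coefficient once to a multiple of $2^{-O(\ell)}$ has a negligible effect, because $g\ge1$. So each counter takes $O(\ell)$ bits. $\square$

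The sketch is linear, so its behavior depends only on one of at most $(n+1)^N$ final vectors. By the argument of [Newman 1991], $O(\log N+\log\log n)$ random bits suffice.

### 2.2. A low-rank matrix from an oracle

Assume the hypotheses of Theorem 2.2(b). We first find a subspace that will contain all rows of $M$.

LEMMA 2.3. *There are $\beta=O(\alpha\sqrt{\log N})$ and a random subspace $V\subseteq\mathbb R^{\mathcal P}$ of dimension $O(s)$ with the following property. Fix a query $q$, a point $p_0$, and weights $D_p\ge1/(2N)$ with sum at most 1. Then, with probability at least $0.9$, some $f\in V$ satisfies*
$$f(p_0)=g(q,p_0)\qquad\text{and}\qquad|f(p)|\le3\beta\,g(q,p)/D_p\quad\text{for all }p .$$

PROOF. By taking a median of $O(1)$ copies, assume that the oracle fails with probability at most $1/2000$. We still write $s$ for its space. For a large absolute constant $C$, set
$$\Lambda=C\sqrt{\log N},\qquad\beta=3\alpha\Lambda,\qquad H=C\beta^2N^5G^3,\qquad T=\lceil32\beta^2H^2\rceil .$$

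*The subspace.* The stream begins with $T$ blocks. Block $t$ inserts a uniformly random subset $X_t\in\{0,1\}^{\mathcal P}$, independently of the other blocks. Let $X=\sum_tX_t$, and let $\mathcal H$ consist of the oracle's random bits and its states after these blocks. Fixing $\mathcal H$ constrains each $X_t$ separately, so the blocks are independent given $\mathcal H$.

Write $\bar X_t=X_t-\frac12\mathbf 1$ and $m_t=\mathbb E[\bar X_t\mid\mathcal H]$. The conditional covariance of $X$ is
$$\Sigma=\frac T4I+\mathbb E\Big[\sum_t\big(\bar X_t\bar X_t^{\top}-\tfrac14I\big)\,\Big|\,\mathcal H\Big]-\sum_tm_tm_t^{\top}.$$
By Jensen's inequality, the middle term has expected squared Frobenius norm at most $TN^2$. So its norm is at most $T/16$ with probability $0.99$.

The mutual information between $X_t$ and $\mathcal H$ is at most $s$ bits. Pinsker's inequality, summed over the independent coordinates of $X_t$, gives $\mathbb E|m_t|^2\le s/2$. So with probability $0.99$ the last term has trace at most $50sT$, and hence at most $800s$ eigenvalues above $T/16$.

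When both events hold, $\Sigma$ has at most $800s$ eigenvalues below $T/8$. Let $V$ be the span of their eigenvectors. If either event fails, let $V=\{0\}$. Note that $V$ does not depend on $q$, $p_0$ or $D$.

*A test that the oracle must pass.* Put
$$\sigma_p=\frac{HD_p}{g(q,p)},\qquad v=\frac{\beta H}{g(q,p_0)}\,e_{p_0}.$$
Let $\xi$ have independent $N(0,\sigma_p^2)$ coordinates. For $i\in\{0,1\}$, let $\mu^i$ be the vector $\Lambda\sigma+\xi+iv$ rounded to integers. A last block moves each multiplicity monotonically from $X_p$ to $\mu^i_p$.

Except with probability $1/2000$, we have $|\xi_p|\le\Lambda\sigma_p/2$ for all $p$. The stream is then valid and has length $(\alpha NG)^{O(1)}$. The cost of $q$ is at most $2\Lambda H$ if $i=0$, and at least $3\alpha\Lambda H$ if $i=1$. So the oracle determines $i$ with error probability at most $1/1000$.

The last block is a function of $\mu^i-X$. Since $X$ is integral, it is also a function of $\xi-X+iv$. By Markov's inequality, with probability $0.99$ over $\mathcal H$, the conditional laws of $\xi-X$ and $\xi-X+v$ have total variation distance at least $0.8$.

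*Passing to Gaussians.* Condition on such an $\mathcal H$. For any event $E$, the function $x\mapsto\Pr[\xi+x\in E]$ has third derivative $O(|w|^3/\sigma_{\min}^3)$ in direction $w$. Replace the $X_t$ one at a time by Gaussians with the same conditional mean and covariance. By Taylor's formula, this changes the law of $\xi-X$ in total variation by
$$O(TN^{3/2}/\sigma_{\min}^3)=O(\beta^2N^{9/2}G^3/H)\le0.1 .$$

So two Gaussians with covariance $\Gamma=\mathrm{diag}(\sigma_p^2)+\Sigma$, whose means differ by $v$, are at distance at least $1/2$. Pinsker's inequality gives $v^\top\Gamma^{-1}v\ge1$. Hence some $w$ has $\langle w,v\rangle\ge1$ and $w^\top\Gamma w\le1$.

Write $w=f+w'$ with $f\in V$ and $w'\perp V$. Then $|w'|\le\sqrt{8/T}\le1/(2\beta H)$. Since $|v|\le\beta H$ and $\sigma_p\le H$, we get
$$\langle f,v\rangle\ge\tfrac12\qquad\text{and}\qquad\sigma_p|f(p)|\le\tfrac32\quad\text{for all }p.$$
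Rescaling $f$ proves the lemma. $\square$

PROOF OF THEOREM 2.2(b). Let $R=O(s)$ bound the dimension of $V$, with $1\le R\le N$. Fix $q$ and write $\tilde f(p)=f(p)/g(q,p)$. We construct a randomized rule that picks row $q$ from $V$.

First fix two distributions $\pi$ and $\nu_0$ on $\mathcal P$. Let $\nu$ be the average of $\nu_0$ and the uniform distribution. Choose $L=O(\log N)$ with $2^{L-1}>200LRN$. For $0\le j<L$, let $S_j$ consist of $2^j$ independent samples from $\nu$, and put
$$D_p=\frac1{2N}+\frac1{2L}\sum_j2^{-j}\,\mathbf 1[p\in S_j].$$

Call $p$ *$j$-exceptional* if $|\tilde f(p)|>R\max_{S_j}|\tilde f|$ for some $f\in V$. Among any $2^j+1$ points, only those in a spanner of their evaluation functionals can be exceptional with respect to the others. By symmetry, the $j$-exceptional points have expected $\nu$-measure at most $R2^{-j}$. So with probability $0.99$, their measure is at most $100LR\,2^{-j}$ for every $j$. For $j=L-1$ this means that there are none.

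Draw $p_0$ from $\pi$. The function given by Lemma 2.3 has $|\tilde f|\le6\beta L2^j$ on $S_j$. Therefore
$$\nu\big\{|\tilde f|>6\beta LR\,2^j\big\}\le100LR\,2^{-j}\qquad(0\le j<L),$$
and the last of these sets is empty. Summing over $j$ shows that, with probability at least $0.8$ over $V$ and $p_0$, some $f\in V$ has
$$\tilde f(p_0)=1\qquad\text{and}\qquad\mathbb E_\nu|\tilde f|\le\beta'=O(\beta R^2L^3).$$

Take an Auerbach basis of $V$ for the norm $\mathbb E_\nu|\tilde f|$, padded with zeros to $R$ elements. In the event above, some basis element has $|\tilde f(p_0)|\ge1/(R\beta')$. The rule outputs $R\beta'$ times a uniformly random element. For $p_0\sim\pi$ and $p\sim\nu_0$, its output satisfies
$$\Pr\big[|\tilde f(p_0)|\ge1\big]-\frac{\mathbb E|\tilde f(p)|}{10R^2\beta'}\ \ge\ \frac{0.8}R-\frac{0.2}R .$$

Regard the left side as the payoff of a game in which the opponent picks the pair $(p_0,p)$. A mixed strategy of the opponent matters only through its marginals $\pi$ and $\nu_0$. By the minimax theorem, one rule has payoff at least $1/(2R)$ against every pair. For this rule and every $p$,
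$$\Pr\big[|\tilde f(p)|\ge1\big]\ge\frac1{2R},\qquad\mathbb E|\tilde f(p)|\le10R^2\beta' .$$

Choose every row in this way from the same $V$. The resulting matrix has rank at most $R$. Take independent copies $M_1,\dots,M_{10R}$ of it and independent standard Gaussians $\gamma_i$, and put $M=100\sum_i\gamma_iM_i$.

Then $M$ has rank at most $10R^2$. Each entry satisfies $|M(q,p)|\ge g(q,p)$ with probability at least $1-e^{-5}-0.01$. Its expected absolute value is $O(R^3\beta')\,g(q,p)$, and $R^3\beta'=O(\alpha s^5\log^4N)$. $\square$

### 2.3. Smooth averages and local square roots

LEMMA 2.4. *Let $F$ be a bounded, measurable, compactly supported function from $\mathbb R^{d_1}\times\mathbb R^{d_2}$ to a Euclidean space. For $A$ uniform in $[-\kappa,\kappa]^{d_1\times d_2}$, let $F_A(y)=\int F(y+Aw,w)\,dw$. Then*
$$\mathbb E_A\,\mathcal E(F_A)^2=O(\|F\|_2^2),\qquad\text{where }\ \mathcal E(F_A)^2=\int|\omega|^{d_2}\,|\widehat{F_A}(\omega)|^2\,d\omega .$$
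*Moreover:*

*(i) If $d_2>d_1$, then $\|F_A\|_\infty=O\big(K^{d_1}\|F\|_1+K^{(d_1-d_2)/2}\mathcal E(F_A)\big)$ for every $K\ge1$.*

*(ii) If $d_2>d_1+2t$ and $\mathcal E(F_A)<\infty$, then $F_A$ agrees almost everywhere with a function whose derivatives of orders $0,\dots,t$ are $O(\|F\|_1+\mathcal E(F_A))$.*

*The constants depend only on $d_1$, $d_2$ and $\kappa$.*

PROOF. We have $\widehat{F_A}(\omega)=\widehat F(\omega,-A^\top\omega)$. The $d_2$ coordinates of $A^\top\omega$ are independent, and each has density at most $1/(2\kappa\|\omega\|_\infty)$. Thus
$$\mathbb E_A|\widehat{F_A}(\omega)|^2=O(|\omega|^{-d_2})\int|\widehat F(\omega,\omega')|^2\,d\omega' ,$$
and Plancherel's theorem gives the first claim.

For (i), split the Fourier inversion integral at $|\omega|=K$. Use $|\widehat{F_A}|\le\|F\|_1$ inside and Cauchy–Schwarz outside. For (ii), do the same with $K=1$ after multiplying by $(1+|\omega|)^t$. $\square$

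The next lemma uses two known results. The first is a case of the theorem of [Wongkew 1993]. For a nonzero polynomial of degree at most $e$ on $\mathbb R^m$ and $u\le1/e$, the points of a unit cube within distance $u$ of its real zero set have volume $O_m(eu)$. The second is the Markov brothers' inequality. If a polynomial of degree at most $e$ is bounded by 1 on a cube of side $2u$, then its first partial derivatives are bounded there by $e^2/u$.

LEMMA 2.5. *Fix $m$, $k$ and $\kappa$, and let $t=(2k+2)^2$. Let $W$ map $\mathbb R^m$ to positive semidefinite $r\times r$ matrices, with all derivatives of orders $0,\dots,t$ of norm at most 1. Let $\delta>0$ be smaller than a suitable constant. Then for at least $9/10$ of the points $c\in[-\kappa,\kappa]^m$ there is a matrix polynomial $S_c$ of degree at most $k$ such that*
$$\Big|\,|S_c(\zeta)v|-\sqrt{v^\top W(c+\zeta)v}\,\Big|\le\big(r\log\tfrac1\delta\big)^{O(1)}\delta^{k+1/2}\,|v|$$
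*for all $v\in\mathbb R^r$ and all $|\zeta|\le\delta$.*

PROOF. Divide $[-\kappa,\kappa]^m$ into cubes of side $\tau=\Theta(\delta^{1/(2k+2)})$, and treat each cube separately. Let $Y$ be the Taylor polynomial of $W$ of degree $t-1$ at its center, plus a suitable constant times $\tau^tI$. On the concentric cube of side $3\tau$ we then have
$$\tau^tI\preceq Y-W\preceq O(\tau^t)I .$$
Since $\tau^t=\Theta(\delta^{2k+2})$, replacing $W$ by $Y$ changes $\sqrt{v^\top Wv}$ by $O(\delta^{k+1})|v|$.

Let $D_j$ be the $j$th leading principal minor of $Y$, with $D_0=1$. It is a polynomial of degree at most $tr$, and its values lie between $\tau^{tr}$ and $2^{O(r)}$. Consider the level sets $\{D_j=2^i\}$, for integers $i$ and nonconstant $D_j$. Only $O(r^2\log\frac1\delta)$ of them meet the larger cube.

Put $u=1/(Cr^3\log\frac1\delta)$ for a large constant $C$. By Wongkew's theorem, for $9/10$ of the points $c$, the cube $I_c=c+[-u\tau,u\tau]^m$ misses all these level sets. Fix such a $c$. On $I_c$, every $D_j$ stays within a factor 2 of $D_j(c)$.

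Let $Y=S^\top S$ be the Cholesky factorization. For $i\ge j$,
$$S_{ji}=\frac{D_{ji}}{\sqrt{D_{j-1}D_j}},$$
where $D_{ji}$ is the minor of $Y$ with rows $1,\dots,j$ and columns $1,\dots,j-1,i$. Also $|S_{ji}|\le\sqrt{Y_{ii}}=O(1)$. So the polynomials
$$\frac{D_{ji}}{\sqrt{D_{j-1}(c)D_j(c)}},\qquad\frac{D_{j-1}}{D_{j-1}(c)},\qquad\frac{D_j}{D_j(c)}$$
are all $O(1)$ on $I_c$, and the last two are at least $1/2$ there. By the Markov brothers' inequality and the chain rule, the derivatives of $S_{ji}$ of order $k+1$ are $O((r^2/(u\tau))^{k+1})$ on $I_c$.

If $\delta\le u\tau$, let $S_c$ be the Taylor polynomial of $S(c+\zeta)$ of degree $k$. For $|\zeta|\le\delta$ its error has norm
$$O\Big(r\Big(\frac{r^2\delta}{u\tau}\Big)^{k+1}\Big)=\big(r\log\tfrac1\delta\big)^{O(1)}\delta^{k+1/2}.$$
If $\delta>u\tau$, this bound exceeds 1, and $S_c=0$ works. $\square$

### 2.4. A sum of squares from a low-rank matrix

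LEMMA 2.6. *Let $\psi$ be tempered of order $k$, and let $\eta>0$. There is a dimension $d$ such that, for all large $\Delta$, the magnitude rank $r$ of the shape-fitting matrix satisfies*
$$\min\{\rho,\ \lambda(\rho)\rho^{-\eta}\}\le(r\log\Delta)^{O(1)},\qquad\text{where }\rho=\Delta^{1/(4k+3)} .$$
*This remains true if we keep only the queries whose linear part begins with the $m\times m$ identity.*

PROOF. Normalize $\psi(0)=1$, so that $\psi(z)=\Omega(\rho^{-k})$ for $|z|\le\rho$. Take $z_0,\dots,z_J$ from Lemma 1.4 and put $\zeta_j=z_j/\Delta$. We construct a polynomial that is large at $z_0$ and not too large at the other $z_j$.

Let $t=(2k+2)^2$, $h=m+2t+1$ and $K=\rho^{\eta/h}$. Choose a constant $h'>h$ so large that
$$K^{(h-h')/2}\Delta^k\le\rho^{-k}.\tag{1}$$
Put $d=m+h+h'$ and $\kappa=1/(10d)$. Constants below may depend on $\psi$ and $\eta$. We write points of $[-1,1]^d$ as $(y,x,w)\in\mathbb R^m\times\mathbb R^h\times\mathbb R^{h'}$.

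*A random query.* Let $M$ witness the magnitude rank. Independently draw $A\in\mathbb R^{m\times h}$, $B\in\mathbb R^{m\times h'}$, $B'\in\mathbb R^{h\times h'}$ and $c\in\mathbb R^m$, with independent uniform entries in $[-\kappa,\kappa]$. Put
$$E=B-AB',\qquad U(y,x,w)=y-Ax-Ew-c .$$
Round the coefficients of $p\mapsto\Delta U(p/\Delta)$ to obtain a query. For $\xi\in[-1,1]^d$, let $f_U(\xi)$ be the entry of $M$ at this query and at the grid point nearest to $\Delta\xi$. The two roundings move the argument of $\psi$ by $O(1)$. So for fixed $U$ and $\xi$,
$$\mathbb E|f_U(\xi)|=O\big(r\,\psi(\Delta U(\xi))\big),\qquad\Pr\big[\,|f_U(\xi)|=\Omega(\psi(\Delta U(\xi)))\,\big]\ge0.9 .\tag{2}$$

*Truncation.* View the rows of $M$ as functions on the cube in the same way. Let $b_1,\dots,b_r$ be an Auerbach basis of their span, padded with zeros, for the $L^1$ norm of the uniform probability measure. Then $f_U=\langle v_U,b\rangle$ with $\|v_U\|_\infty\le\|f_U\|_1$.

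Let $\bar b$ equal $b$ at the points of the cube where $\sum_i|b_i|\le100\kappa^{-m}r$, and let it be zero on the rest of $\mathbb R^d$. This discards at most a $\kappa^m/100$ fraction of the cube. Define
$$F_j(x,w)=\big|\langle v_U,\bar b(c+\zeta_j+Ax+Ew,\ x,\ w)\rangle\big|,\qquad n_j(x)=\int F_j(x+B'w,w)\,dw .$$
Thus $F_j$ is the truncated row on the flat $\{U=\zeta_j\}$. For $(x,w)\in[-1,1]^{h+h'}$, the argument of $\bar b$ lies in the cube.

We claim that with probability at least $0.75$ all of the following hold.

1. $\|v_U\|_\infty=O(r\Delta^k)$, and hence $\|F_j\|_\infty=O(r^2\Delta^k)$.
2. $\|F_j\|_1=O(r\,\psi(z_j))$ for $1\le j\le J$.
3. $\|F_0\|_1=\Omega(\psi(z_0))$.
4. $\mathcal E(n_j)=O(\|F_j\|_2)$ for $1\le j\le J$, where $d_1=h$ and $d_2=h'$ in Lemma 2.4.

By (2) and Markov's inequality, items 1 and 2 each fail with probability at most $0.01$.

For item 3, choose $(x,w)$ uniformly in $[-1,1]^{h+h'}$. Because $c$ is uniform, the corresponding point of the flat has density at most $\kappa^{-m}$ relative to the uniform measure on the cube. It is independent of $M$, so it is discarded with probability at most $0.01$. By (2), $F_0(x,w)=\Omega(\psi(z_0))$ except with probability $0.11$. So, except with probability $0.22$, this bound holds for at least half of all $(x,w)$.

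For item 4, note that $F_j$ is determined by $M$, $A$, $E$ and $c$. Suppose first that $E$ were uniform with entries in $[-2\kappa,2\kappa]$, independently of $A$ and $B'$. Then Lemma 2.4, applied to $B'$, would make the failure probability an arbitrarily small constant. The map $(A,B,B')\mapsto(A,E,B')$ preserves volume, so the true law has bounded density with respect to that one. Hence item 4 also fails with probability at most $0.01$.

Fix $M$, $B$ and $B'$ so that items 1–4 hold with probability at least $0.75$ over $A$ and $c$. Each $n_j$ is supported in a box of constant size, and $\|n_j\|_1=\|F_j\|_1$. When the four items hold, Lemma 2.4(i) and (1) therefore give
$$\|n_0\|_2=\Omega(\psi(z_0)),\qquad\|n_j\|_2=O\big(r^2\rho^\eta\,\psi(z_j)\big)\quad(1\le j\le J).\tag{3}$$

*A smooth matrix function.* For $(y,x)\in\mathbb R^m\times\mathbb R^h$, define a seminorm on $\mathbb R^r$ by
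$$\|v\|_{y,x}=\int\big|\langle v,\bar b(y+Bw,\ x+B'w,\ w)\rangle\big|\,dw .$$
John's theorem gives positive semidefinite matrices $\Phi(y,x)$, which can be chosen measurably, such that
$$\|v\|_{y,x}^2\le v^\top\Phi(y,x)\,v\le r\,\|v\|_{y,x}^2 .$$
The function $\Phi$ is supported in a box of constant size and has operator norm $O(r^3)$. It does not depend on $A$ or $c$. Put
$$W(y)=\int\Phi(y+Ax,x)\,dx .$$
By Lemma 2.4(ii), with probability $0.9$ over $A$, the function $W$ has a version whose derivatives of orders $0,\dots,t$ are $O(r^4)$. This version is positive semidefinite by continuity. It agrees with $W$ at all the points $c+\zeta_j$ for almost every $c$.

Since $A(x+B'w)+Ew=Ax+Bw$, we have $\|v_U\|_{c+\zeta_j+Ax,\,x}=n_j(x)$. Consequently
$$\|n_j\|_2^2\le v_U^\top W(c+\zeta_j)\,v_U\le r\,\|n_j\|_2^2.\tag{4}$$

*The polynomial.* Apply Lemma 2.5 with $\delta=\rho/\Delta$ to $W$ divided by $O(r^4)$, and scale back. Given $A$, its conclusion holds for $9/10$ of all $c$. So there is a choice of $A$ and $c$ for which (3), (4) and this conclusion all hold.

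Put $P(z)=S_c(z/\Delta)\,v_U$, a polynomial of degree at most $k$. By item 1, $|P(z_j)|$ differs from $(v_U^\top W(c+\zeta_j)v_U)^{1/2}$ by at most
$$(r\log\Delta)^{O(1)}\Delta^k(\rho/\Delta)^{k+1/2}=(r\log\Delta)^{O(1)}\rho^{-k-1}\le\varepsilon_0\,\psi(z_j),$$
where $\varepsilon_0=(r\log\Delta)^{O(1)}/\rho$.

If $\varepsilon_0$ exceeds a small constant, then $\rho\le(r\log\Delta)^{O(1)}$ and we are done. Otherwise (3) and (4) give
$$|P(z_0)|=\Omega(\psi(z_0)),\qquad|P(z_j)|=O\big(r^3\rho^\eta\,\psi(z_j)\big)\quad(1\le j\le J).$$
Lemma 1.4 now yields $\lambda(\rho)=O(r^3\rho^\eta)$. $\square$

The other direction is the polynomial method.

LEMMA 2.7. *In dimension $d$, the magnitude rank of the shape-fitting matrix of a tempered loss of order $k$ is $O\big(\binom{d+k}k+\lambda(\rho)\big)$, where $\rho=\sqrt m\,(d+1)\Delta$.*

PROOF. Every value $U(p)$ has norm at most $\rho$. Choose $Q=\sum_iP_i^2$ with $\psi^2\le Q\le4\lambda(\rho)^2\psi^2$ on that ball. With independent standard Gaussians $\gamma_i$, put
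$$M(U,p)=10\sum_i\gamma_iP_i(U(p)).$$
Each row is a polynomial of degree at most $k$ in $p$, which bounds the rank. Each entry is a centered Gaussian of variance $100\,Q(U(p))$, which gives both conditions of Definition 1.2. $\square$

For this $M$, every counter of Section 2.1 is a combination of randomly weighted moments of degree at most $k$.

PROOF OF THEOREM 2.1. In case (a), the polynomials whose squares sum to $Q$ are $O((1+|z|)^k)$, so they have degree at most $k$. Thus $\lambda$ is bounded. Lemma 2.7 and Theorem 2.2(a) give the algorithm.

In case (b), we first show that $\lambda$ is unbounded. If it were bounded, the corresponding polynomials $Q$ for $\rho=1,2,\dots$ would be uniformly bounded on the unit ball, and a subsequence would converge. The cone of sums of squares of degree at most $2k$ is closed. So the limit would satisfy the hypothesis of (a).

By quantifier elimination, $\lambda$ is a semialgebraic function of $\rho$. A positive semialgebraic function of one variable is asymptotic to a constant times a rational power of its argument [Bochnak et al. 1998]. Hence $\lambda(\rho)\ge\rho^{2\eta}$ for some $\eta>0$ and all large $\rho$.

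Lemma 2.6 gives a dimension in which the magnitude rank is at least $\Delta^{7a}$, for some $a>0$ and all large $\Delta$. In that dimension $N$ and $G$ are polynomial in $\Delta$. So Theorem 2.2(b) applies with $\alpha=\Delta^a$ and $n=\Delta^b$ for a constant $b$. It gives $s^5=\Omega(\Delta^{6a}/\log^4\Delta)$, and therefore $s\ge\Delta^a$. $\square$

### 2.5. Examples, and losses that are not semialgebraic

The losses $1+|z|^k$, for an integer $k$, and $(1+|z_1|)(1+|z_2|)$ fall under case (a) of Theorem 2.1. Here are three that do not.

COROLLARY 2.8. *Case (b) of Theorem 2.1 holds for each of the following losses:*

*(i) $1+|z|^p$, for a rational $p>0$ that is not an integer;*

*(ii) $1+\min(|z_1|,|z_2|)^p$, for any rational $p>0$;*

*(iii) $\big(\mathfrak m(z)+(1+|z|^2)^2\big)^{1/2}$, where $\mathfrak m=z_1^4z_2^2+z_1^2z_2^4+z_3^6-3z_1^2z_2^2z_3^2$ is Motzkin's nonnegative form.*

PROOF. The first two losses are clearly tempered. In (i), a sum of squares restricted to a line has even degree, so it cannot grow like $|z|^{2p}$. In (ii), a polynomial that is $O(\psi^2)$ is bounded on every axis-parallel line. It is therefore constant, while $\psi$ is unbounded.

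In (iii), Taylor's formula gives
$$\mathfrak m(z+u)=\mathfrak m(z)+\langle\nabla\mathfrak m(z),u\rangle+O\big((1+|z|)^4(1+|u|)^6\big).$$
Taking unit vectors $u$ and using $\mathfrak m\ge0$ shows that $|\nabla\mathfrak m(z)|=O(\psi(z)^2)$. So $\psi$ is tempered of order 3.

Suppose that $\psi^2$ is comparable to a sum of squares. Passing to leading terms, $\mathfrak m$ is comparable to a sum of squares of cubic forms. By the Newton polytope of $\mathfrak m$, each cubic is a combination of $z_1^2z_2$, $z_1z_2^2$, $z_1z_2z_3$ and $z_3^3$. Each also vanishes at the four zeros $(\pm1,\pm1,1)$ of $\mathfrak m$, on which these monomials are linearly independent. So all the cubics are zero, a contradiction. $\square$

The added 1 in (i) and (ii) can be dropped, since an algorithm can count the points exactly. These two lower bounds also hold for Euclidean distances to hyperplanes. Indeed, for the queries kept in Lemma 2.6, each coordinate of $U(p)$ is within a constant factor of a signed distance. In (iii), moments give the sum of $\psi^2$ exactly and deterministically, yet the sum of $\psi$ needs polynomial space.

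Semialgebraicity served only to show that the distortion is either bounded or polynomial. Without it we obtain the following.

THEOREM 2.9. *For a tempered loss and multiset streams, the following are equivalent.*

*(i) $\lambda(\rho)=\rho^{o(1)}$.*

*(ii) For all fixed $d$, $b$ and $\epsilon>0$, an $\epsilon$-coreset of size $\Delta^{o(1)}$ for streams of length at most $\Delta^b$ can be computed in one pass with $\Delta^{o(1)}$ bits and success probability $2/3$.*

*(iii) For all fixed $d$ and $b$, there is a $\Delta^{o(1)}$-oracle with $\Delta^{o(1)}$ bits for streams of length at most $\Delta^b$.*

PROOF. Lemma 2.7 and Theorem 2.2(a) show that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). By Theorem 2.2(b), the magnitude rank is $\Delta^{o(1)}$ in every fixed dimension. Lemma 2.6 and the monotonicity of $\lambda$ then give $\lambda(\rho)\le\rho^{\eta+o(1)}$ for every $\eta>0$, which is (i). $\square$

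## REFERENCES

AGARWAL, P. K., HAR-PELED, S., AND VARADARAJAN, K. R. 2004. Approximating extent measures of points. *J. ACM 51,* 4.

ANDONI, A., KRAUTHGAMER, R., AND ONAK, K. 2011. Streaming algorithms via precision sampling. In *Proceedings of FOCS*.

ANDONI, A., KRAUTHGAMER, R., AND RAZENSHTEYN, I. 2015. Sketching and embedding are equivalent for norms. In *Proceedings of STOC*.

ANDONI, A. AND NGUYEN, H. L. 2012. Width of points in the streaming model. In *Proceedings of SODA*.

BOCHNAK, J., COSTE, M., AND ROY, M.-F. 1998. *Real Algebraic Geometry*. Springer.

BRAVERMAN, V. AND OSTROVSKY, R. 2010. Zero-one frequency laws. In *Proceedings of STOC*.

CHAN, T. M. 2016. Dynamic streaming algorithms for $\epsilon$-kernels. In *Proceedings of SoCG*. 27:1–27:11.

DASGUPTA, A., DRINEAS, P., HARB, B., KUMAR, R., AND MAHONEY, M. W. 2009. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM J. Comput. 38,* 5.

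FAWZI, H. 2021. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. *Comm. Math. Phys. 386*.

FRAHLING, G. AND SOHLER, C. 2005. Coresets in dynamic geometric data streams. In *Proceedings of STOC*.

GOUCHA, A. P. AND GOUVEIA, J. 2021. The phaseless rank of a matrix. *SIAM J. Appl. Algebra Geom. 5*.

HOSSEINI, K., LOVETT, S., AND YAROSLAVTSEV, G. 2019. Optimality of linear sketching under modular updates. In *Proceedings of CCC*.

INDYK, P. 2004. Algorithms for dynamic geometric problems over data streams. In *Proceedings of STOC*.

INDYK, P. 2006. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM 53,* 3.

JIANG, C., LIU, Y., AND YU, H. 2026. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint.

KAUFMAN, R. 1968. On Hausdorff dimension of projections. *Mathematika 15*.

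KHANNA, S., PADAKI, A., SINGAL, K., AND WAINGARTEN, E. 2025. A polynomial space lower bound for diameter estimation in dynamic streams. arXiv:2510.04918.

KOTHARI, P. K. AND LIN, A. D. 2026. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

LANGBERG, M. AND SCHULMAN, L. J. 2010. Universal $\epsilon$-approximators for integrals. In *Proceedings of SODA*.

LEE, J. R., RAGHAVENDRA, P., AND STEURER, D. 2015. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*.

LI, Y., NGUYEN, H. L., AND WOODRUFF, D. P. 2014. Turnstile streaming algorithms might as well be linear sketches. In *Proceedings of STOC*.

MAHABADI, S., RAZENSHTEYN, I., WOODRUFF, D. P., AND ZHOU, S. 2020. Non-adaptive adaptive sampling on turnstile streams. In *Proceedings of STOC*.

NEWMAN, I. 1991. Private vs. common random bits in communication complexity. *Inform. Process. Lett. 39,* 2.

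PADAKI, A., SINGAL, K., AND WAINGARTEN, E. 2026. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089.

PERES, Y. AND SCHLAG, W. 2000. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J. 102,* 2.

SCHEIDERER, C. 2018. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom. 2,* 1.

VARADARAJAN, K. AND XIAO, X. 2012. A near-linear algorithm for projective clustering integer points. In *Proceedings of SODA*. 1329–1342.

WONGKEW, R. 1993. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math. 159,* 1.
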